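\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bs}{\boldsymbol}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\begin{document}
\title{Benign Overfitting in Linear Regression without a Linear Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear predictor can interpolate noisy responses and still be nearly optimal. Bartlett, Long, Lugosi and Tsigler characterized when this happens for the minimum norm interpolator. They assumed a linear conditional mean and covariates with independent subgaussian components, and they asked whether these assumptions are needed. We show that the first is not: the response may depend on the covariates in any way. In this generality we determine the excess risk with its exact leading constant when the effective rank conditions hold, and we show that it does not vanish when they fail. These bounds hold with exponentially high probability for subgaussian residuals, and finite variance is enough for consistency. The main tool is an expansion of the interpolator around a weighted ridge predictor, which does not require independent components. For dependent subgaussian covariates whose norms are not too small, it identifies the additional quantity that decides whether misspecification is harmful.
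\end{abstract}

\section{Introduction}

A prediction rule that reproduces noisy training responses exactly need not predict badly. The basic result on this phenomenon is the theorem of Bartlett, Long, Lugosi and Tsigler \cite[Theorem~4]{BLLT} on the minimum norm interpolator in linear regression. It says that fitting noise of variance $\sigma^2$ on $n$ examples costs about $\sigma^2(k^*/n+n/R_{k^*})$, where $k^*$ and $R_{k^*}$ are determined by effective ranks of the covariance. The theorem has two structural hypotheses: $\E[y|x]$ is linear in $x$, and $x$ has independent subgaussian components in the eigenbasis of its covariance. Relaxing these hypotheses are the first two open problems listed in \cite[Section~6]{BLLT}.

The first hypothesis is central to the proof in \cite{BLLT}, which fixes the covariates and averages over the noise. Without it, the residual of the best linear predictor is only uncorrelated with $x$. It may be a deterministic function of all the coordinates of $x$, and then there is nothing left to average over. Moreover, Shamir \cite{Shamir} has shown that misspecification can make the interpolator inconsistent for a covariance that satisfies all the conditions of \cite{BLLT}.

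Our main result answers the first question. For the covariates of \cite{BLLT}, and for a larger class, the characterization holds with no model for the response. The result is also sharper than the original one. It gives the leading constant of both the bias and the noise term, its lower bounds hold with high probability, and the confidence level enters through an additive term of optimal order.

Our second result drops independence as well. The interpolator is then close to a population ridge predictor in which each example is weighted by the inverse of a squared norm of its covariate vector. The difference is an average of independent vectors plus a remainder of second order. With independent components the weights are almost constant, which explains why misspecification is harmless there and harmful in Shamir's examples.

The theorem of \cite{BLLT} has been refined in several ways for noise that is independent of the covariates. Tsigler and Bartlett \cite{TB} found the order of the bias and replaced independent components by a condition on a Gram matrix. Lecu\'e and Shang \cite{LS} proved lower bounds for each fixed target, improved the confidence level and allowed heavier tails. Cheng and Montanari \cite{CM}, extending Hastie et al.~\cite{HMRT}, obtained the exact leading constant under further conditions on the spectrum and the target. Their formula, which is $(B+\sigma^2v)/(1-v)$ in the notation below, also covers spectra that are not benign. The recent extension to general norms by Barzilai and Shamir \cite{BS} likewise assumes independent noise.

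Less is known under misspecification. Chinot and Lerasle \cite{CL} allow arbitrary residuals, but their bound does not fall below the noise level. Patil, Du and Tibshirani \cite{PDT} compute the limiting risk for general responses when the dimension is proportional to $n$, a regime in which interpolation is not benign. Mei, Misiakiewicz and Montanari \cite{MMM} treat general targets for kernels with a spectral gap. Zhou, Simon, Vardi and Srebro \cite{ZSVS} derive the effective rank conditions for general targets from a risk formula that they take as an ansatz. Two papers are closest to this one. Zhou, Koehler, Sur, Sutherland and Srebro \cite{ZKSSS} prove consistency when $x$ is exactly gaussian and $y$ depends on $x$ through a small number of linear forms. We need neither restriction. Shamir \cite{Shamir} discovered the inverse squared norm weights, in a limit with a fixed number of leading coordinates and a nearly orthogonal remainder; his basic example has dimension much larger than $n^3$. Our expansion is a finite sample version of this idea that covers the whole range of benign spectra and also describes the fluctuations.

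Section~\ref{s:def} fixes notation. Section~\ref{s:main} states the main theorem and compares it with that of \cite{BLLT}. Section~\ref{s:dep} treats dependent components. The proofs are in Section~\ref{s:proof}, with three auxiliary lemmas proved in the appendices.

\section{Definitions and Notation}\label{s:def}

We write $\|\cdot\|$ for Euclidean, Hilbert space and operator norms, and $\|\cdot\|_F$ for the Hilbert--Schmidt norm. For a random scalar, vector or operator $W$, let $\|W\|_q=(\E\|W\|^q)^{1/q}$ and $\|W\|_{\psi_2}=\sup_{q\ge2}\|W\|_q/\sqrt q$.

\begin{definition}[Regression problem]
Let $x$ be a random element of a separable Hilbert space whose covariance $\Sigma=\E[xx^\top]$ has finite trace and rank greater than $n$. We discard the null space of $\Sigma$ and use its eigenbasis, so that $\Sigma=\diag(\lambda_j)$ with $\lambda_1\ge\lambda_2\ge\dots>0$, and $x=\Sigma^{1/2}z$ with $\E[zz^\top]=I$. Let $y$ be any random variable, jointly distributed with $x$, with $\E y^2<\infty$. Put
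\[
\beta=\E[yz],\qquad \eps=y-z^\top\beta,\qquad \sigma^2=\E\eps^2 .
\]
The excess risk of a parameter $\theta$ is $R(\theta)=\E(y-x^\top\theta)^2-\sigma^2=\|\Sigma^{1/2}\theta-\beta\|^2$.
\end{definition}

Here $\E[\eps z]=0$ holds by construction. If an optimal parameter $\theta^*$ exists, then $\beta=\Sigma^{1/2}\theta^*$. We use two conditions on the covariates.
\begin{itemize}
\item[(SG)] $\E\exp(b^\top z)\le\exp(\sigma_x^2\|b\|^2/2)$ for all $b$.
\item[(D)] $\|z^\top Qz-\tr Q\|_q\le\sigma_x^2(\sqrt q\,\|Q\|_F+q\|Q\|)$ for all $q\ge2$ and all diagonal $Q\succeq0$ of finite trace.
\end{itemize}
The covariates of \cite{BLLT} satisfy (SG). By Bernstein's inequality they also satisfy (D), once $\sigma_x$ is multiplied by a universal constant.

Given $n$ independent copies $(x_i,y_i)$, let $X$ and $Z$ have rows $x_i^\top$ and $z_i^\top$. Bold letters such as $\bs y$ and $\bs\eps$ denote the vectors of sample values. The minimum norm estimator is $\hat\theta=X^\top(XX^\top)^\dagger\bs y$. It interpolates the data when $XX^\top$ is invertible.

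\begin{definition}[Effective regularization]
Let $\kappa>0$ solve $\sum_j\lambda_j/(\lambda_j+\kappa)=n$, as in \cite{HMRT,CM}. Define
\[
p_j=\frac{\lambda_j}{\lambda_j+\kappa},\qquad T=\diag(p_j),\qquad v=\frac1n\sum_jp_j^2,\qquad B=\|(I-T)\beta\|^2 .
\]
Let $\phi=p_1+\sqrt v$, and for $1\le t\le n$ let
\[
v_t=v+\frac{p_1^2t}{n},\qquad \rho_t=v+\frac{t+\log n}{n},\qquad \phi_t=\phi\sqrt{\frac tn}.
\]
\end{definition}

Thus $B$ is the excess risk of population ridge regression with penalty $\kappa$. The definitions give $\tr T=n$, $v\le1$ and
\begin{equation}\label{e:basic}
p_1^2\le nv,\qquad \sqrt{v_t}\le\min\{\phi,\sqrt v+\phi_t\},\qquad v_t+\phi\rho_t\le3(v+\phi_t).
\end{equation}

In infinite dimensions $z$ need not be square summable. However, $z^\top b$ is defined almost surely for each fixed $b$, and it is defined simultaneously for all $b$ in the range of $T^{1/2}$, since $\E\|T^{1/2}z\|^2=n$. We only apply $Z$ to vectors of these two kinds.

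\section{Main Results}\label{s:main}

The following theorem makes no assumption about $\E[y|x]$. The tail condition in Parts~1 and~3 concerns only the marginal law of $\eps$.

\begin{theorem}\label{t:main}
For every $\sigma_x$ there is a constant $c$ such that the following hold under (SG) and (D), whenever $1\le t\le n/c$.
\begin{enumerate}
\item Suppose that $v\le1/c$ and $\|\eps\|_{\psi_2}\le\sigma_y$. Put $\Delta=(\sigma_y+\sqrt B)(v+\phi_t)$. With probability at least $1-e^{-t}$,
\[
\bigl|R(\hat\theta)-(B+\sigma^2v)\bigr|\le c\,\Delta\bigl(\sqrt B+\sigma_y\sqrt v+\Delta\bigr),
\]
and
\[
R(\hat\theta)\le c\Bigl(B+\sigma_y^2v+\sigma_y^2\,\frac{p_1^2t}{n}\Bigr).
\]
\item Suppose only that $v\le1/c$. There is an event $\Ec$ of probability at least $1-e^{-t}$ such that
\[
\E\bigl[R(\hat\theta)\ind_\Ec\bigr]\le c\Bigl(B+\sigma^2v+\sigma^2\,\frac{t+\log n}{n}\Bigr).
\]
\item Let $v$ be arbitrary, and suppose that $XX^\top$ is almost surely invertible. If $\|\eps\|_{\psi_2}\le\sigma_y$, then with probability at least $1-e^{-t}$,
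\[
R(\hat\theta)\ge\frac{\sigma^2v}{c}-c\,\sigma_y^2\,\phi_t\bigl(\sqrt v+\phi_t\bigr).
\]
If $\Var(y|x)\ge\sigma_0^2$ almost surely, then $\E R(\hat\theta)\ge\sigma_0^2v/c$.
\end{enumerate}
On the events in Parts 1 and 2, $\hat\theta$ interpolates the data.
\end{theorem}

The term $\sigma_y^2p_1^2t/n$ in Part~1 is needed even for gaussian data with independent noise; see the end of Section~\ref{s:proof}.

\subsection{Effective Ranks and Misspecification}

The quantities used in \cite{BLLT} are
\[
r_k=\frac{\sum_{j>k}\lambda_j}{\lambda_{k+1}},\qquad R_k=\frac{(\sum_{j>k}\lambda_j)^2}{\sum_{j>k}\lambda_j^2},\qquad k^*=\min\{k\ge0:r_k\ge bn\},
\]
where $b$ is a constant. We read $k^*/n+n/R_{k^*}$ as $\infty$ if no such $k$ exists. Versions of the next comparison appear in \cite{CM,ZSVS}, and Appendix~\ref{a:ranks} gives a short proof.

\begin{lemma}\label{l:ranks}
For every $b\ge2$ there is a constant $c_b$ such that
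\[
\frac1{c_b}\min\Bigl\{1,\frac{k^*}{n}+\frac n{R_{k^*}}\Bigr\}\le v\le\frac{k^*}{n}+\frac{4n}{R_{k^*}}.
\]
\end{lemma}

For $n\ge c$ and $t=\log(1/\delta)\ge1$, Theorem~\ref{t:main} contains \cite[Theorem~4]{BLLT}. Since $R_{k^*}\ge r_{k^*}\ge bn$, the condition $k^*<n/c_1$ used there gives $v\le1/c$ for large $b$ and $c_1$. The upper bound then follows from Part~1, because $v_t\le2tv$ and
\[
B\le\frac{\kappa\|\theta^*\|^2}{4}\le\|\theta^*\|^2\|\Sigma\|\frac{r_0}{4n}.
\]
The two lower bounds in expectation follow from Part~3. The remaining lower bound of \cite{BLLT} concerns gaussian data with $\sigma^2=\|\theta^*\|^2\|\Sigma\|$, and it follows as soon as $r_0\ge2n$. In that case $\kappa\ge\tr(\Sigma)/n-\lambda_1\ge\lambda_1$, so a leading eigenvector $\theta^*$ has $B\ge\sigma^2/4$. Part~1 applies if $v$ is small, and Part~3 applies otherwise.

For sequences of problems we obtain the following characterization.

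\begin{cor}\label{c:benign}
Consider problems indexed by $n$ that satisfy (SG) and (D) with a fixed $\sigma_x$, and for which $XX^\top$ is almost surely invertible. Suppose that $1/\sigma$ and $\|\eps\|_{\psi_2}$ are bounded. Then $R(\hat\theta)\to0$ in probability if and only if
\[
B\to0\qquad\text{and}\qquad \frac{k^*}{n}+\frac{n}{R_{k^*}}\to0 .
\]
If $v\to0$ and $p_1^2/n=o(B+v)$, then $R(\hat\theta)/(B+\sigma^2v)\to1$ in probability. The displayed conditions still imply $R(\hat\theta)\to0$ if the only assumption on the response is that $\sigma$ is bounded.
\end{cor}

\begin{proof}
By Lemma~\ref{l:ranks}, the second displayed condition means that $v\to0$. Sufficiency follows from Part~2 and Markov's inequality. If $R(\hat\theta)\to0$, then Part~3 with $t=1$ gives $v\to0$. Part~1 then gives $R(\hat\theta)\ge B-o(1+B)$ with probability at least $1-1/e$, so $B\to0$. For the ratio, apply Part~1 with $t\to\infty$ so slowly that $\Delta^2=o(B+v)$.
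\end{proof}

\section{Dependent components}\label{s:dep}

We now assume only (SG). Fix $L\ge2$ and define
\[
\omega=\min\Bigl\{\frac{n}{z^\top Tz},L\Bigr\},\qquad \pi=\Pbb\Bigl(z^\top Tz<\frac nL\Bigr).
\]
The variable $z^\top Tz=x^\top(\Sigma+\kappa I)^{-1}x$ has mean $n$, but it need not concentrate. Let $\theta_\omega$ minimize $\E[\omega(y-x^\top\theta)^2]+\kappa\|\theta\|^2$, and put
\[
S=\E[\omega zz^\top],\qquad H=\Sigma^{1/2}\bigl(\Sigma^{1/2}S\Sigma^{1/2}+\kappa I\bigr)^{-1}\Sigma^{1/2},\qquad u=\Sigma^{1/2}\theta_\omega=H\,\E[\omega yz].
\]
Finally, let
\[
\xi=y-z^\top u,\qquad m=\E[\omega\xi z],\qquad g_i=H(\omega_i\xi_iz_i-m),\qquad \ell=\frac1n\sum_{i=1}^ng_i,\qquad V=\E\|\ell\|^2 .
\]
The vectors $g_i$ are independent and centered.

\begin{theorem}\label{t:exp}
For every $\sigma_x$ and $L$ there is a constant $c$ such that the following hold under (SG), whenever $v\le1/c$ and $1\le t\le n/c$.
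\begin{enumerate}
\item There is an event $\Ec$ of probability at least $1-e^{-t}-n\pi$, on which $\hat\theta$ interpolates the data, such that for $2\le q\le2t$,
\[
\Bigl\|\ind_\Ec\bigl(\Sigma^{1/2}(\hat\theta-\theta_\omega)-\ell\bigr)\Bigr\|_q\le c\Bigl(\sqrt{v_t}\,\|\ell\|_q+\phi\rho_t\frac{\|\bs\xi\|_q}{\sqrt n}\Bigr).
\]
\item Suppose that $\|\xi\|_{\psi_2}\le s$, and put $\Delta=s(v+\phi_t)$. Then $V\le cs^2v$, and with probability at least $1-e^{-t}-n\pi$,
\[
\bigl|R(\hat\theta)-(R(\theta_\omega)+V)\bigr|\le c\,\Delta\bigl(\sqrt{R(\theta_\omega)}+s\sqrt v+\Delta\bigr).
\]
\end{enumerate}
\end{theorem}

The effect of misspecification is visible in the identity
\begin{equation}\label{e:split}
R(\theta_\omega)=\bigl\|H\,\E[\omega\eps z]-(I-HS)\beta\bigr\|^2 .
\end{equation}
The first vector vanishes when $\E[\eps|x]=0$. In general its largest possible norm, for a given $\sigma$, is $\sigma\chi$, where
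\[
\chi^2=\bigl\|H\bigl(\E[\omega^2zz^\top]-S^2\bigr)H\bigr\| .
\]
To see this, take a unit vector $a$ and put $e_a=\omega z^\top Ha-z^\top SHa$. Then
\begin{equation}\label{e:ea}
\E[e_az]=0,\qquad a^\top H\,\E[\omega\eps z]=\E[\eps e_a],\qquad \sup_a\E e_a^2=\chi^2 .
\end{equation}

\begin{cor}\label{c:dep}
Consider covariate distributions and vectors $\beta$ indexed by $n$. Suppose that (SG) holds with a fixed $\sigma_x$, that $v\to0$, and that $n\pi\to0$ for a fixed $L$. The following are equivalent.
\begin{enumerate}
\item $R(\hat\theta)\to0$ in probability for every sequence of responses with $\E[yz]=\beta$ and $\|\eps\|_{\psi_2}$ bounded.
\item $\|(I-HS)\beta\|\to0$ and $\chi\to0$.
\end{enumerate}
\end{cor}

\begin{proof}
Since $\|\xi\|_{\psi_2}\le\|\eps\|_{\psi_2}+c\sqrt{R(\theta_\omega)}$, Theorem~\ref{t:exp} shows that $R(\hat\theta)\to0$ if and only if $R(\theta_\omega)\to0$. So \eqref{e:split} and \eqref{e:ea} show that the second statement implies the first. Conversely, the choice $\eps=0$ gives $\|(I-HS)\beta\|\to0$. Next choose $\eps=e_a$ with $\E e_a^2\ge\chi^2/2$. This is allowed, because $\omega$, $\|S\|$ and $\|H\|$ are bounded (Lemma~\ref{l:H} below). It gives $\|H\,\E[\omega\eps z]\|\ge\chi^2/2$, so $\chi\to0$.
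\end{proof}

Here is an example of the kind found in \cite{Shamir}. Let $\lambda_1=1$ and $\lambda_2=\dots=\lambda_{d+1}=1/d$, with $d/n\to\infty$. Then $\kappa\le2/n$ and $v\le1/n+n/d$. Let $z_1$ be standard gaussian, and let the other coordinates be independent random signs multiplied by a common factor $\varrho$, where $\varrho^2=1+\operatorname{sign}(z_1)/2$. Take $y=|z_1|$, so that $\beta=0$. With $L=4$ we have $\pi=0$ and $\omega\to\varrho^{-2}$. Only the first coordinate of $u$ is nonzero, and it tends to $\E[\varrho^{-2}z_1|z_1|]/\E[\varrho^{-2}z_1^2]=-1/2$. Hence $R(\hat\theta)\to1/4$. With $\varrho\equiv1$ the covariance and the response are the same, but $R(\hat\theta)\to0$. So (D) cannot simply be deleted from Theorem~\ref{t:main}.

\section{Proof}\label{s:proof}

Constants $c,c_0,c_1$ depend only on $\sigma_x$ and $L$, and $c$ may change from line to line. The condition $1\le t\le n/c$ lets us assume that $n$ is large. It suffices to prove each statement with $ce^{-t}$ in place of $e^{-t}$, since $t$ can then be replaced by a constant multiple of itself. We pass from moments to tails by $\Pbb(\|W\|>e\|W\|_q)\le e^{-q}$. Subscripts $\le k$ and $>k$ denote restriction to those coordinates.

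\subsection*{Outline}

Suppose that $XX^\top$ is invertible, and put $\alpha=(XX^\top)^{-1}\bs y$ and $\hat u=\Sigma^{1/2}\hat\theta=\Sigma Z^\top\alpha$. Since $(I-T)\Sigma=\kappa T$, the vectors $\hat u$ and $\hat a=n\kappa\alpha$ solve
\begin{equation}\label{e:system}
Z\hat u=\bs y,\qquad (I-T)\hat u=TZ^\top\hat a/n .
\end{equation}
We first show that this system is stable under arbitrary perturbations. We then write down an approximate solution. Its error consists of small diagonal terms and of sums over distinct indices, whose factors are centered by the definitions of $m$ and $S$. No conditional mean is needed to bound these sums, and Theorem~\ref{t:exp} follows. Under (D) the weights are close to one, which gives Parts~1 and~2 of Theorem~\ref{t:main}. Part~3 comes from a separate inequality that holds for all noise vectors at once.

\subsection*{Concentration}

For independent copies of a symmetric variable $W$ and $2\le q\le n$, Lata{\l}a \cite[Corollary~2]{Latala} showed that $\|\sum_{i\le n}W_i\|_q$ is within a universal factor of $\sup_{2\le r\le q}(q/r)(n/q)^{1/r}\|W\|_r$. By symmetrization, every centered $W$ therefore satisfies
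\begin{equation}\label{e:latala}
\Bigl\|\sum_{i\le n}W_i\Bigr\|_q\le c\sqrt{nq}\,\sup_{2\le r\le q}\frac{\|W\|_r}{r}\qquad(2\le q\le n).
\end{equation}
By Jensen's inequality, deleting terms from a sum of independent centered vectors does not increase its $L^q$ norm. We use this without comment. The next two lemmas are proved in Appendix~\ref{a:conc}. The first is standard; see \cite{TB,Vershynin}.

\begin{lemma}\label{l:sg}
Assume (SG), and let $Q$ be a fixed Hilbert--Schmidt operator.
\begin{enumerate}
\item $\|Qz\|_q\le c(\|Q\|_F+\sqrt q\|Q\|)$ for $q\ge2$.
\item $\|ZQ\|_n\le c(\|Q\|_F+\sqrt n\|Q\|)$. In particular, $\|Zb\|_n\le c\sqrt n\|b\|$ for a fixed vector $b$.
\item If $Q\succeq0$ has finite trace, then with probability at least $1-e^{-n}$ the off-diagonal part of $ZQZ^\top$ has norm at most $c(\sqrt n\|Q\|_F+n\|Q\|)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{l:mult}
Assume (SG). Let $\eta$ be jointly distributed with $z$, with $\|\eta\|_{\psi_2}\le s$. Let $\|Q\|\le c_0p_1$ and $\|Q\|_F\le c_0\sqrt{nv}$, and put $U=n^{-1}\sum_iQ(\eta_iz_i-\E[\eta z])$. For $2\le q\le n$ and every fixed $b$,
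\[
\|U\|_q\le cs\sqrt{v_q},\qquad \Bigl\|\,\|b+U\|^2-\|b\|^2-\E\|U\|^2\Bigr\|_q\le cs\phi_q\bigl(\|b\|+s\sqrt{v_q}\bigr).
\]
\end{lemma}

Lemma~\ref{l:sg}(1) with $q=t+2\log n$ gives a constant $c_1$ such that the event $\Gc=\{\|Tz\|^2\le c_1n\rho_t\}$ satisfies
\begin{equation}\label{e:G}
\Pbb(\Gc^c)\le n^{-2}e^{-t}.
\end{equation}

\subsection*{The weighted ridge problem}

\begin{lemma}\label{l:H}
Under (SG) we have $I/c\preceq S\preceq LI$ and $0\preceq H\preceq cT$. Also,
\begin{equation}\label{e:H}
(I-T+TS)H=T,\qquad (I-T)u=Tm,
\end{equation}
and there is an operator $N$ with $\|N\|\le c$ such that
\begin{equation}\label{e:N}
H=TN=N^\top T,\qquad H-T=T(I-S)N^\top T .
\end{equation}
\end{lemma}

\begin{proof}
We have $\omega\le L$ and $1/\omega\le1+z^\top Tz/n$, so $\|1/\omega\|_2\le c$ by Lemma~\ref{l:sg}(1). For a unit vector $a$, the Cauchy--Schwarz inequality gives
\[
1\le\E[\omega(a^\top z)^2]\,\E[(a^\top z)^2/\omega]\le c\,a^\top Sa .
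\]
Substituting $\Sigma=T(\Sigma+\kappa I)$ and $\kappa I=(I-T)(\Sigma+\kappa I)$ in the definition of $H$ yields
\[
H=T^{1/2}\bigl(I-T+T^{1/2}ST^{1/2}\bigr)^{-1}T^{1/2}.
\]
The operator being inverted is at least $I/c$. This gives $H\preceq cT$ and the first identity in \eqref{e:H}. The second follows from $u=H\,\E[\omega yz]$ and $m=\E[\omega yz]-Su$. The first identity can be written as $H-T=T(I-S)H$. Since $H$ is symmetric, \eqref{e:N} holds with $N=I+(I-S)H$.
\end{proof}

In particular, $\|Hz\|\le c\|Tz\|$, and Lemma~\ref{l:mult} applies with $Q=H$.

\subsection*{Stability of the interpolation equations}

The next proof uses the split into large and small eigenvalues introduced in \cite{BLLT,TB}.

\begin{lemma}\label{l:stab}
Assume (SG) and $v\le1/c$. There is an event $\Ec_0$ of probability at least $1-n\pi-e^{-n/c}$ on which $XX^\top$ is invertible, $\|ZT^{1/2}\|\le c\sqrt n$, $\omega_iz_i^\top Tz_i=n$ for all $i$, and the following holds. If $w$ is in the range of $T^{1/2}$, $r$ is square summable, $a,f\in\R^n$, and
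\[
Zw=f,\qquad (I-T)w=T(Z^\top a/n+r),
\]
then $\|w\|\le c\phi\,(\|f\|/\sqrt n+\|r\|)$.
\end{lemma}

\begin{proof}
Let $c_0\ge1$ be the constant in Lemma~\ref{l:sg}(3), and put $\tau=1/(8c_0L)$. Let $k$ be the number of $j$ with $p_j>\tau$, so that $k\le nv/\tau^2$. Define $\Ec_0$ by four requirements:
\begin{itemize}
\item[(a)] $z_i^\top Tz_i\ge n/L$ and $\|Tz_i\|^2\le\tau n/(4L)$ for all $i$;
\item[(b)] the off-diagonal part of $ZT_{>k}Z^\top$ has norm at most $n/(4L)$;
\item[(c)] $\|ZT^{1/2}\|\le c\sqrt n$ and $\|ZT\|\le c\phi\sqrt n$;
\item[(d)] the $k$ singular values of $Z_{\le k}$ lie in $[\sqrt n/2,2\sqrt n]$.
\end{itemize}
The first half of (a) fails with probability at most $n\pi$. If $v$ is small enough, the rest fails with probability at most $e^{-n/c}$. For the second half of (a), use Lemma~\ref{l:sg}(1) with $q$ a small multiple of $n$. For (b), Lemma~\ref{l:sg}(3) gives the bound $c_0n(\sqrt v+\tau)$, and we take $\sqrt v\le\tau$. For (c), use Lemma~\ref{l:sg}(2). For (d), use \cite[Theorem~4.6.1]{Vershynin}: with probability at least $1-2e^{-h^2}$, these singular values are within $c(\sqrt k+h)$ of $\sqrt n$.

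Since $T_{\le k}\preceq T^2/\tau$, (a) shows that the diagonal entries of $ZT_{>k}Z^\top$ are at least $3n/(4L)$. Put $\Gamma=T_{>k}(I-T)^{-1}$ and $G=Z\Gamma Z^\top/n$. As $T_{>k}\preceq\Gamma\preceq2T_{>k}$, (b) and (c) give
\[
I/(2L)\preceq G\preceq cI,\qquad \|Z\Gamma\|\le c\phi\sqrt n .
\]
In particular, $XX^\top\succeq n\kappa G$ is invertible.

On the coordinates $j>k$, the second equation of the lemma says that $w_{>k}=\Gamma(Z^\top a/n+r)$. Inserting this in the first equation gives
\[
a=G^{-1}(f'-Z_{\le k}w_{\le k}),\qquad\text{where } f'=f-Z\Gamma r .
\]
On the coordinates $j\le k$, the second equation now becomes
\[
\bigl(\kappa\Sigma_{\le k}^{-1}+Z_{\le k}^\top G^{-1}Z_{\le k}/n\bigr)w_{\le k}=Z_{\le k}^\top G^{-1}f'/n+r_{\le k}.
\]
By (d), the matrix on the left is at least $I/c$. Write $A=\|f\|/\sqrt n+\|r\|$. We obtain in turn $\|f'\|\le c\sqrt nA$, $\|w_{\le k}\|\le cA$, $\|a\|\le c\sqrt nA$ and $\|w_{>k}\|\le c\phi A$. If $k=0$ this is the claim. If $k\ge1$, then $\phi>\tau$, so $\|w_{\le k}\|\le c\phi A$ as well.
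\end{proof}

\subsection*{An approximate solution}

\begin{proof}[Proof of Theorem~\ref{t:exp}]
Put $\ell_{-i}=\ell-g_i/n$ and $W_j=H(\omega_jz_jz_j^\top-S)$, and define
\[
\delta=\frac1n\sum_jW_j\ell_{-j}=\frac1{n^2}\sum_{j\ne l}W_jg_l,\qquad u^\circ=u+\ell-\delta,\qquad a_i^\circ=\omega_i(\xi_i-z_i^\top\ell_{-i}).
\]
We compute how far $(u^\circ,a^\circ)$ is from solving \eqref{e:system}.

\emph{The second equation.} The average of the vectors $\ell_{-j}$ is $(1-1/n)\ell$, so the definitions give
\[
\ell-\delta=H\bigl(Z^\top a^\circ/n-m+(1-1/n)S\ell\bigr).
\]
Multiplying by $I-T+TS$ and using both identities in \eqref{e:H}, we get
\begin{equation}\label{e:second}
(I-T)u^\circ=T(Z^\top a^\circ/n+r),\qquad r=S(\delta-\ell/n).
\end{equation}

\emph{The first equation.} Let $f=Zu^\circ-\bs y=Z(\ell-\delta)-\bs\xi$ and $\gamma_i=\omega_iz_i^\top Hz_i/n-1$. Then
\begin{align*}
z_i^\top\ell&=z_i^\top\ell_{-i}+(1+\gamma_i)\xi_i-z_i^\top Hm/n,\\
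z_i^\top W_i\ell_{-i}/n&=(1+\gamma_i)z_i^\top\ell_{-i}-z_i^\top HS\ell_{-i}/n .
\end{align*}
Separating the terms of $\delta$ with $j=i$ or $l=i$ therefore gives
\begin{equation}\label{e:f}
f_i=\gamma_i(\xi_i-z_i^\top\ell_{-i})-\frac{z_i^\top H(m-S\ell_{-i})}{n}-\frac1{n^2}\sum_{j\ne i}z_i^\top W_jg_i-F_i,
\end{equation}
where $F_i=n^{-2}\sum z_i^\top W_jg_l$, summed over $j,l$ such that $i,j,l$ are distinct.

\emph{Terms with a repeated index.} Let $\Ec$ be the part of $\Ec_0$ on which, for every $i$,
\[
\|Tz_i\|^2\le c_1n\rho_t\qquad\text{and}\qquad\Bigl|\sum_{j\ne i}z_i^\top W_jg_i\Bigr|\le cn\|Hz_i\|\,\|g_i\| .
\]
Given the $i$th example, the last sum has independent centered terms whose $L^h$ norms are at most $ch\|Hz_i\|\|g_i\|$ for all $h\ge2$. So \eqref{e:latala} with $q=n$, together with \eqref{e:G}, shows that $\Pbb(\Ec)\ge1-n\pi-3e^{-t}$.

Work on $\Ec$, and put $\nu=\|\bs\xi\|/\sqrt n+(\E\xi^2)^{1/2}$. Note that $\|m\|\le L\nu$ and $1/n\le\rho_t\le1$. Since $\omega_iz_i^\top Tz_i=n$, \eqref{e:N} gives
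\[
|\gamma_i|=\omega_i|z_i^\top(H-T)z_i|/n\le c\rho_t,\qquad \|Hz_i\|\le c\sqrt{n\rho_t}.
\]
Lemma~\ref{l:H} also gives $\|ZH\|\le c\sqrt n$ and $\|ZHZ^\top\|\le cn$. Hence
\[
\|\ell\|\le c\nu,\qquad\|Z\ell\|\le c\sqrt n\,\nu,\qquad\|g_i\|\le c\bigl(\sqrt{n\rho_t}\,|\xi_i|+\nu\bigr),\qquad|z_i^\top g_i|\le cn(|\xi_i|+\nu).
\]
It follows that $\|\ell_{-i}\|\le c\nu$ and $|z_i^\top\ell_{-i}|\le|z_i^\top\ell|+c(|\xi_i|+\nu)$. Each of the first three terms in \eqref{e:f} is thus at most $c\rho_t(|\xi_i|+|z_i^\top\ell|+\nu)$ in absolute value, and so
\[
\|f\|\le c\sqrt n\,\rho_t\nu+\|F\| .
\]
By \eqref{e:system} and \eqref{e:second}, Lemma~\ref{l:stab} applies to $w=u^\circ-\hat u$ and $a=a^\circ-\hat a$. Since $\phi\le2$, we conclude that on $\Ec$,
\begin{equation}\label{e:rem}
\|\hat u-u-\ell\|\le c\bigl(\phi\rho_t\nu+\|\delta\|+\|F\|/\sqrt n\bigr).
\end{equation}

\emph{Terms with distinct indices.} We use the standard decoupling by a random partition \cite[Section~6.1]{Vershynin}. Assign each index independently and uniformly to one of three sets $J_1,J_2,J_3$, and write $\bar\E$ for the average over assignments. Put
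\[
\tilde\ell=\frac1n\sum_{l\in J_3}g_l,\qquad\tilde\delta=\frac1n\sum_{j\in J_2}W_j\tilde\ell,\qquad\tilde F_i=\ind_{i\in J_1}\,z_i^\top\tilde\delta .
\]
Then $\delta=9\,\bar\E\tilde\delta$ and $F=27\,\bar\E\tilde F$. Fix the partition and $2\le q\le2t$. Conditionally on the examples in $J_3$, Lemma~\ref{l:mult} with $\eta=\omega z^\top\tilde\ell$ bounds $\tilde\delta$. Conditionally on those in $J_2\cup J_3$, Lemma~\ref{l:sg}(2) bounds $\tilde F$. The results are
\[
\|\tilde\delta\|_q\le c\sqrt{v_t}\,\|\tilde\ell\|_q\le c\sqrt{v_t}\,\|\ell\|_q,\qquad\|\tilde F\|_q\le c\sqrt n\,\|\tilde\delta\|_q .
\]
By the triangle inequality, $\|\delta\|_q+\|F\|_q/\sqrt n\le c\sqrt{v_t}\|\ell\|_q$. Since $\|\nu\|_q\le2\|\bs\xi\|_q/\sqrt n$, \eqref{e:rem} proves Part~1.

\emph{Subgaussian residuals.} Let $\|\xi\|_{\psi_2}\le s$ and $q=2t$. Lemma~\ref{l:mult} with $\eta=\omega\xi$ gives $V\le cs^2v$ and $\|\ell\|_q\le cs\sqrt{v_t}$. Applying \eqref{e:latala} to $\xi^2-\E\xi^2$ gives $\|\bs\xi\|_q\le cs\sqrt n$. Put $b=u-\beta$, so that $\|b\|^2=R(\theta_\omega)$. By Part~1, Lemma~\ref{l:mult} and \eqref{e:basic}, with probability at least $1-n\pi-ce^{-t}$ the event $\Ec$ occurs and
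\[
\|\hat u-u-\ell\|\le c\Delta,\qquad\|\ell\|\le c(s\sqrt v+\Delta),\qquad\bigl|\|b+\ell\|^2-\|b\|^2-V\bigr|\le c\Delta(\|b\|+s\sqrt v+\Delta).
\]
Expanding $R(\hat\theta)=\|(b+\ell)+(\hat u-u-\ell)\|^2$ proves Part~2.
\end{proof}

\subsection*{Removing the weights}

Now assume (D) as well, and take $L=2$. For $h=z^\top Tz/n$ we have $\|h-1\|_q\le c(\sqrt{qv/n}+qp_1/n)$. Taking $q$ to be a small multiple of $n$ gives $\pi\le e^{-n/c}$, so we may assume that $n\pi\le e^{-t}$. Also $|\omega-1|\le2|h-1|$. With $p_1^2\le nv$ and H\"older's inequality, this gives
\begin{equation}\label{e:omega}
\|\omega-1\|_8\le c\sqrt{v/n},\qquad\|S-I\|\le c\sqrt{v/n}.
\end{equation}
Let $\zeta=y-z^\top T\beta=\eps+z^\top(I-T)\beta$ be the unweighted ridge residual. Then $\E\zeta^2=\sigma^2+B$ and $\E[\zeta z]=(I-T)\beta$. We have $u=H(\E[\omega\zeta z]+ST\beta)$, while the transpose of the first identity in \eqref{e:H} gives $T\beta=H(\E[\zeta z]+ST\beta)$. Therefore
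\begin{equation}\label{e:u}
\|u-T\beta\|=\|H\,\E[(\omega-1)\zeta z]\|\le cp_1\|\omega-1\|_4\|\zeta\|_2\le cp_1\sqrt{v/n}\,\sqrt{\sigma^2+B}.
\end{equation}
Finally, (D) with $Q=T^2$ and the Cauchy--Schwarz inequality show that every random variable $\eta$ with four moments satisfies
\begin{equation}\label{e:factor}
\bigl|\E[\eta^2\|Tz\|^2]-nv\,\E\eta^2\bigr|\le c\|\eta\|_4^2\,p_1\sqrt{nv}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:main}, Part 1]
Put $s=\sigma_y+\sqrt B$. By \eqref{e:u}, both $\|\zeta\|_{\psi_2}$ and $\|\xi\|_{\psi_2}$ are at most $cs$, and $|\sqrt{R(\theta_\omega)}-\sqrt B|\le c\Delta$. In view of Theorem~\ref{t:exp}(2) and the bound $s\sqrt v\le\sigma_y\sqrt v+\sqrt B$, it remains to compare $V$ with $\sigma^2v$.

We have $nV=\E\|\omega\xi Hz\|^2-\|Hm\|^2$, where $\|Hm\|^2\le cs^2p_1^2\le cs^2p_1\sqrt{nv}$. Write
\[
\omega\xi Hz-\zeta Tz=(\omega-1)\xi Hz+(\xi-\zeta)Hz+\zeta(H-T)z .
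\]
By \eqref{e:N}, \eqref{e:omega}, \eqref{e:u} and H\"older's inequality, each term on the right has $L^2$ norm at most $cs\sqrt{v/n}\,\|Tz\|_4\le csv$. Also $\|\zeta Tz\|_2\le cs\sqrt{nv}$. Using \eqref{e:factor} with $\eta=\zeta$, we obtain
\[
|V-(\sigma^2+B)v|\le cs^2(v+p_1)\sqrt{v/n}\le c\Delta\,s\sqrt v .
\]
Since $Bv\le\Delta\sqrt B$, the first claim follows. The second follows from it, because $\Delta^2\le c(B+\sigma_y^2v_t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}, Part 2]
Consider the response $y'=z^\top\beta+\eps\ind_\Gc$, and let $u',\xi',\ell'$ and $\Ec$ be the objects in the proof of Theorem~\ref{t:exp} for $y'$. On $\Ec$ every example lies in $\Gc$, so the responses $y$ and $y'$ give the same interpolator. By H\"older's inequality and \eqref{e:G},
\[
\|u'-u\|=\|H\,\E[\omega\eps z\ind_{\Gc^c}]\|\le cp_1\sigma\,\Pbb(\Gc^c)^{1/4}\le c\sigma\sqrt v .
\]
With \eqref{e:u}, this gives $\|u'-\beta\|^2\le c(B+\sigma^2v)$. Since $\xi'=\eps\ind_\Gc+z^\top(\beta-u')$, we have $\E\xi'^2\le c(\sigma^2+B)$ and
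\[
\E\|\ell'\|^2\le\frac cn\,\E[\xi'^2\|Tz\|^2]\le c\bigl(\sigma^2\rho_t+v\|u'-\beta\|^2\bigr).
\]
Theorem~\ref{t:exp}(1) with $q=2$ now gives
\[
\E[R(\hat\theta)\ind_\Ec]\le c\bigl(\|u'-\beta\|^2+\E\|\ell'\|^2+\rho_t^2\,\E\xi'^2\bigr)\le c(B+\sigma^2\rho_t).\qedhere
\]
\end{proof}

\subsection*{A lower bound for every spectrum}

When $v$ is not small, the system \eqref{e:system} need not be stable. The following lemma avoids this difficulty by bounding every error term by the risk itself.

\begin{lemma}\label{l:lower}
Assume (SG) and (D), and suppose that $XX^\top$ is almost surely invertible. There are a deterministic vector $b$ and an event $\Fc$, which depends only on $X$ and has probability at least $1-e^{-n/2}$, such that on $\Fc$, for every $\bs\eps\in\R^n$, the interpolator of $\bs y=Z\beta+\bs\eps$ satisfies
\[
\|TZ^\top\bs\eps/n-b\|^2\le cR(\hat\theta).
\]
\end{lemma}

\begin{proof}
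Fix a diagonal $Q\succeq0$ of finite trace and a vector $d$. By Lemma~\ref{l:sg} and (D) with $q=n$, with probability at least $1-(n+2)e^{-n}$,
\begin{equation}\label{e:gram}
\|ZQZ^\top-(\tr Q)I\|\le c_0(\sqrt n\|Q\|_F+n\|Q\|),\qquad\|Zd\|\le c_0\sqrt n\|d\|,
\end{equation}
where $c_0\ge1$. Put $k=\lceil16c_0^2\rceil n$. Let $\Fc$ be the event that \eqref{e:gram} holds for the two deterministic choices of $Q$ and $d$ made below, and that $\|Z_{\le k}\|$ and $\|ZT\|$ are at most $c\sqrt n$. Put $w=\hat u-\beta$, so that $R(\hat\theta)=\|w\|^2$ and $Zw=\bs\eps$. If $\Sigma$ has rank at most $k$, then $\|\bs\eps\|\le c\sqrt n\|w\|$, and we take $b=0$. So suppose that the rank exceeds $k$.

We first bound $\alpha$ in terms of $w$. Let $D=\diag(\min\{1,\lambda_k/\lambda_j\})$, $\Gamma=D\Sigma$ and $M=\|\Gamma\|_F$. Then $\|\Gamma\|=\lambda_k\le M/\sqrt k$. With $Q=\Gamma^2$ and $d=\Gamma D\beta$, \eqref{e:gram} gives
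\[
Z\Gamma^2Z^\top\succeq\tfrac12M^2I,\qquad\|Z\Gamma D\beta\|\le\tfrac14M\|D\beta\| .
\]
Since $Dw=\Gamma Z^\top\alpha-D\beta$,
\begin{equation}\label{e:self}
\|w\|^2\ge\tfrac12M^2\|\alpha\|^2-\tfrac12M\|\alpha\|\|D\beta\|+\|D\beta\|^2\ge\tfrac14\bigl(M^2\|\alpha\|^2+\|\beta_{>k}\|^2\bigr).
\end{equation}

Next put $\gamma=\sum_{j>k}\lambda_j$, and apply \eqref{e:gram} with $Q=\Sigma_{>k}$ and $d=\beta_{>k}$. It gives $\|Z\Sigma_{>k}Z^\top-\gamma I\|\le c\sqrt nM$. The interpolation condition reads
\[
\bs\eps=Z_{\le k}w_{\le k}+Z\Sigma_{>k}Z^\top\alpha-Z\beta_{>k},
\]
so \eqref{e:self} implies $\|\bs\eps-\gamma\alpha\|\le c\sqrt n\|w\|$. Multiply by $TZ^\top/n$ and use $\kappa TZ^\top\alpha=(I-T)(\beta+w)$, which is part of \eqref{e:system}. This yields
\[
\Bigl\|\frac{TZ^\top\bs\eps}{n}-\frac{\gamma}{n\kappa}(I-T)(\beta+w)\Bigr\|\le c\|w\| .
\]
For $j>k$ we have $p_j\le n/j\le1/2$, so $\lambda_j\le2\kappa p_j$ and $\gamma\le2n\kappa$. The lemma follows with $b=\gamma(I-T)\beta/(n\kappa)$.
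\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}, Part 3]
Since $\E[\eps z]=0$, Lemma~\ref{l:mult} applies to $U=TZ^\top\bs\eps/n$. With \eqref{e:basic}, it shows that with probability at least $1-e^{-t}$,
\[
\|U-b\|^2\ge\|b\|^2+\E\|U\|^2-c\sigma_y\phi_t\bigl(\|b\|+\sigma_y\sqrt{v_t}\bigr)\ge\E\|U\|^2-c\sigma_y^2\phi_t(\sqrt v+\phi_t).
\]
By \eqref{e:factor}, $\E\|U\|^2=\E[\eps^2\|Tz\|^2]/n\ge\sigma^2v-c\sigma_y^2\phi_t\sqrt v$. Lemma~\ref{l:lower} gives the first claim.

For the second, the responses are independent given $X$, so $\E[\|U-b\|^2\,|\,X]\ge\sigma_0^2n^{-2}\sum_i\|Tz_i\|^2$. Moreover, $\E[\ind_\Fc\|Tz_i\|^2]\ge nv-\Pbb(\Fc^c)^{1/2}\|Tz\|_4^2\ge nv/2$. Now apply Lemma~\ref{l:lower} again.
\end{proof}

Lemma~\ref{l:lower} also shows that the dependence on $t$ in Part~1 is optimal. Let $x$ and $\eps$ be independent and gaussian. With probability at least $1/2$, $\Fc$ occurs and the first column of $Z$ has squared norm at least $n/2$. Given such an $X$, the first coordinate of $U$ is gaussian with variance at least $\sigma^2p_1^2/(2n)$. Hence $R(\hat\theta)\ge\sigma^2p_1^2t/(cn)$ with probability at least $e^{-t}/c$.

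\section{Conclusions and Further Work}

For covariates with independent subgaussian components, benign overfitting does not depend on a linear model. The effective rank conditions of \cite{BLLT}, together with a vanishing ridge bias, remain necessary and sufficient. To first order, the nonlinear part of the response costs as much as independent noise of the same variance. For dependent components the interpolator estimates a weighted ridge predictor, and the quantity $\chi$ measures the harm that misspecification can do.

Two questions remain. When $v$ is of constant order we have proved only a lower bound, and it would be interesting to know whether the formula $(B+\sigma^2v)/(1-v)$ holds there for every response without conditions on the dimension or the spectrum. Also, condition (SG) excludes many kernels on low-dimensional domains. Extending the expansion to such features would require a replacement for the concentration bounds and for Lemma~\ref{l:stab}.

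\begin{thebibliography}{99}
\bibitem{BLLT} P.~L. Bartlett, P.~M. Long, G.~Lugosi and A.~Tsigler. Benign overfitting in linear regression. \emph{Proc. Natl. Acad. Sci.}, 117, 2020. arXiv:1906.11300.
\bibitem{BS} D.~Barzilai and O.~Shamir. Benign overfitting for general norms and distributions. arXiv:2609.33675.
\bibitem{CM} C.~Cheng and A.~Montanari. Dimension free ridge regression. \emph{Ann. Statist.}, 52, 2024.
\bibitem{CL} G.~Chinot and M.~Lerasle. On the robustness of the minimum $\ell_2$ interpolator. arXiv:2003.05838.
\bibitem{HMRT} T.~Hastie, A.~Montanari, S.~Rosset and R.~J. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. \emph{Ann. Statist.}, 50, 2022.
\bibitem{HKZ} D.~Hsu, S.~M. Kakade and T.~Zhang. A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electron. Commun. Probab.}, 17, 2012.
\bibitem{Latala} R.~Lata{\l}a. Estimation of moments of sums of independent real random variables. \emph{Ann. Probab.}, 25, 1997.
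\bibitem{LS} G.~Lecu\'e and Z.~Shang. A geometrical viewpoint on the benign overfitting property of the minimum $\ell_2$-norm interpolant estimator and its universality. arXiv:2203.05873.
\bibitem{MMM} S.~Mei, T.~Misiakiewicz and A.~Montanari. Generalization error of random feature and kernel methods: hypercontractivity and kernel matrix concentration. \emph{Appl. Comput. Harmon. Anal.}, 59, 2022.
\bibitem{PDT} P.~Patil, J.-H. Du and R.~J. Tibshirani. Optimal ridge regularization for out-of-distribution prediction. \emph{ICML}, 2024.
\bibitem{Shamir} O.~Shamir. The implicit bias of benign overfitting. \emph{COLT}, 2022. arXiv:2201.11489.
\bibitem{TB} A.~Tsigler and P.~L. Bartlett. Benign overfitting in ridge regression. \emph{J. Mach. Learn. Res.}, 24, 2023.
\bibitem{Vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{ZKSSS} L.~Zhou, F.~Koehler, P.~Sur, D.~J. Sutherland and N.~Srebro. A non-asymptotic Moreau envelope theory for high-dimensional generalized linear models. \emph{NeurIPS}, 2022. arXiv:2210.12082.
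\bibitem{ZSVS} L.~Zhou, J.~B. Simon, G.~Vardi and N.~Srebro. An agnostic view on the cost of overfitting in (kernel) ridge regression. arXiv:2306.13185.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{l:ranks}}\label{a:ranks}

Suppose that $k^*$ is finite, and put $\gamma=\sum_{j>k^*}\lambda_j$. Then $\lambda_{k^*+1}\le\gamma/(2n)$ and $n\ge\sum_{j>k^*}p_j\ge\gamma/(\kappa+\lambda_{k^*+1})$. Hence
\begin{equation}\label{e:kappa}
\kappa\ge\gamma/(2n)\ge\lambda_{k^*+1}.
\end{equation}
Using $p_j\le1$ for $j\le k^*$ and $p_j\le\lambda_j/\kappa$ for $j>k^*$ gives the upper bound.

For the lower bound, put $\tau=1/(4b)$. We may assume that $v\le\tau^2/2$. The number $k$ of indices with $p_j>\tau$ is then at most $nv/\tau^2\le n/2$. We have $\sum_{j>k}\lambda_j\ge\kappa\sum_{j>k}p_j\ge\kappa n/2$ and $\lambda_{k+1}\le2\kappa\tau$, so $r_k\ge bn$. Therefore $k^*\le k\le nv/\tau^2$ and $\gamma\ge\kappa n/2$. By \eqref{e:kappa}, $\lambda_j\le2\kappa p_j$ for $j>k^*$. Thus $n/R_{k^*}\le4\kappa^2n^2v/\gamma^2\le16v$. \qed

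\section{Proof of concentration inequalities}\label{a:conc}

\begin{proof}[Proof of Lemma~\ref{l:sg}]
The main theorem of \cite{HKZ} implies that under (SG), for every $h>0$,
\[
\Pbb\bigl(\|Qz\|>\sigma_x(\|Q\|_F+\sqrt{2h}\,\|Q\|)\bigr)\le e^{-h}.
\]
This extends to infinite dimensions by finite rank approximation. Integrating the tail gives Part~1.

If $a\in\R^n$ and $\|a\|\le1$, then $Z^\top a$ also satisfies (SG). Now $\|ZQ\|\le2\max_a\|Q^\top Z^\top a\|$, where $a$ ranges over a $1/2$-net of the unit sphere with at most $5^n$ points. Bounding the $n$th power of the maximum by the sum of $n$th powers, and using Part~1 with $q=n$, gives Part~2.

For Part~3, let $O$ be the off-diagonal part and let $a$ be a unit vector. Averaging over a uniformly random partition of the indices into $J_1$ and $J_2$,
\[
a^\top Oa=4\,\bar\E\Bigl[\Bigl(\sum_{i\in J_1}a_iz_i\Bigr)^{\!\top}Q\Bigl(\sum_{j\in J_2}a_jz_j\Bigr)\Bigr].
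\]
For a fixed partition, the two sums are independent and satisfy (SG). Conditioning on the second and using Part~1 gives $\|a^\top Oa\|_q\le c\sqrt q(\|Q\|_F+\sqrt q\|Q\|)$. Take $q=4n$ and a union bound over a $1/4$-net with at most $9^n$ points. The maximum of $|a^\top Oa|$ over this net is at least $\|O\|/2$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:mult}]
Let $Y=Q(\eta z-\E[\eta z])$. By H\"older's inequality and Lemma~\ref{l:sg}(1), for $r\ge2$,
\[
\|b^\top Y\|_r\le csrp_1\|b\|,\qquad\bigl\|\,\|Y\|^2\bigr\|_r\le cs^2r(nv+rp_1^2).
\]
In particular, $\E\|U\|^2\le cs^2v$ and all moments of $U$ are finite. We have
\[
\|b+U\|^2-\|b\|^2-\E\|U\|^2=2b^\top U+\frac1{n^2}\sum_i\bigl(\|Y_i\|^2-\E\|Y\|^2\bigr)+\frac1{n^2}\sum_{i\ne j}Y_i^\top Y_j .
\]
By \eqref{e:latala}, the first two terms have $L^q$ norms at most $csp_1\sqrt{q/n}\,\|b\|$ and $cs^2\sqrt{q/n}\,v_q$. The third equals $4\,\bar\E[U_1^\top U_2]$, where $U_1$ and $U_2$ are the contributions to $U$ of the two sets of a random partition. Conditioning on $U_2$ and using the bound for the first term shows that its $L^q$ norm is at most $csp_1\sqrt{q/n}\,\|U\|_q$.

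Taking $b=0$ gives $\|U\|_q^2\le cs^2v_q+cs\sqrt{v_q}\,\|U\|_q$, which implies the first claim. Substituting this in the three bounds, and using $p_1\le\phi$ and $\sqrt{v_q}\le\phi$, gives the second.
\end{proof}

\end{document}
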